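# Infinitely many stable firing rates next to rest-spike bistability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cirillo and Sepulchre showed that one slow inward current gives the Morris–Lecar model a rest-spike bistability that survives infinite time-scale separation. We let a small fraction of the slow inward channels relax with a second time constant, which changes no fixed point and neither the fast nor the steady-state current-voltage curve. We prove that, for suitably tuned parameters, an arbitrarily small fraction makes rest coexist with infinitely many stable cycles, each with one spike per period. This holds in the singular limit and for each small time-scale ratio ε. For one fixed choice of the other parameters, the number of stable cycles grows at least like ln(1/ε). The construction starts from a nondegenerate singular homoclinic trajectory to a neutral saddle of the original model. We prove that such trajectories exist with the published leak and fast currents and modified slow activation curves. Without the second time constant, stable one-spike singular cycles cannot accumulate on them.

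## 1 Introduction

A conductance-based model is most informative when its attractors can be read from a singular limit. Cirillo and Sepulchre [4] achieved this for rest-spike bistability, by adding a slow inward current to the Morris–Lecar model [12] and building on the planar analysis of [7]. In their model, the stable manifold of a saddle separates rest from spiking, and a singular homoclinic trajectory marks the boundary of the bistable range. Their construction gives at least one spiking cycle, and their simulations find exactly one. They propose this geometry as a core structure for multistability in more detailed models.

In the present paper we ask how many attractors the same currents can support once the kinetics is slightly refined. We split the slow inward channels into two populations with the same activation curve and different time constants. The second population is an arbitrarily small fraction of the whole. For suitable parameters the resting state is stable and the model has the following features.

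1. In the singular limit there are infinitely many stable cycles with one spike per period. Their periods are asymptotic to an arithmetic progression. The same is true for each small ε > 0, with parameters that depend on ε.
2. With all other parameters fixed, the number of stable cycles tends to infinity as ε → 0, at least logarithmically.
3. Any prescribed finite number of stable cycles occurs on an open set of parameters, for all small ε. This can happen while both branches of the unstable manifold of the saddle converge to rest.

So the number of stable firing rates admits no bound that is valid under small changes of kinetics. The unstable-manifold test for monostability of [4, §4.2] does not extend to such changes either.

The parameters must be close to those of a nondegenerate singular homoclinic trajectory whose saddle is *neutral*, meaning that its two eigenvalues sum to zero. We construct such trajectories within the equations of [4], keeping the published leak and fast currents. The slow activation curves differ from the published ones, so the simulations of [4] are not contradicted.

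Coexisting rhythms are well documented in neuron models. Two tonic spiking cycles coexist in [5], and several bursting cycles in [3, 13]. Saddle-focus loops are studied numerically in a conductance-based model in [15]. For general smooth flows, infinitely many stable cycles can occur near a saddle-focus loop [14]. The resonant loop that we use, at which expansion and contraction rates are equal, was studied by Belyakov [1]. Related resonances give infinitely many stable single-round orbits for maps [16] and for piecewise-smooth flows [17].

The resonance mechanism itself is therefore not new. Our contribution is to show that an arbitrarily weak second population of channels produces it, with the inequalities required for stability, uniformly up to the singular limit. We know of no earlier proof that a single-cell conductance-based model of fixed dimension has arbitrarily many stable tonic firing rates persisting in that limit.

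Section 2 presents the model and the two theorems. Section 3 constructs the neutral homoclinic trajectory, and Section 4 derives multistability from it. Section 5 proves a contrasting finiteness property of the original model, and Section 6 concludes. Two appendices contain local estimates and numerical inequalities.

## 2 A model of rest-spike multistability

We consider

$$
\begin{aligned}
\varepsilon\dot v&=i-c(v)-n(v+1)-(p+q)(v-1),\\
\dot n&=-n+S_n(v),\\
\tau\dot p&=-p+(1-g)S_p(v),\\
\sigma\dot q&=-q+gS_p(v),
\end{aligned}\tag{1}
$$

for $-1<v<1$, where

$$
c(v)=g_l(v-v_l)+S_m(v)(v-1),\qquad S_x(v)=\frac{g_x}{2}\Big(1+\tanh\frac{v-a_x}{b_x}\Big).
$$

Maximal conductances, widths $b_x$ and time constants are positive. The number $g\in[0,1)$ is the fraction of slow inward channels with time constant $\sigma$. For $g=0$ the variable $q$ decays, and on $q=0$ we recover the model of [4], which we call the *three-dimensional model*. The current-voltage curves, and hence the voltages of the fixed points, do not depend on $g$, $\sigma$ or $\tau$.

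For $\varepsilon=0$ the first equation defines the critical manifold, and the other equations define the reduced dynamics on it. Put

$$G=c'(v)+n+p+q .$$

The critical manifold is attracting where $G>0$. We have

$$c''(v)=2S_m'(v)\Big(1+\frac{1-v}{b_m}\tanh\frac{v-a_m}{b_m}\Big).$$

The bracket has positive derivative for $v<a_m$ and is positive for $v\ge a_m$. Thus $c''$ has at most one zero $v_0$ in $(-1,1)$, and it is simple. We assume that it exists. By Rolle's theorem, each fast fibre meets the critical manifold at most three times, counting multiplicity.

We write $S_l$ and $S_h$ for the attracting parts in $v<v_0$ and $v>v_0$. Their folds are $F_l$ and $F_h$, and these project along fast fibres to $P_h\subset S_h$ and $P_l\subset S_l$.

A singular trajectory is *regular* if it consists of reduced arcs in $S_l\cup S_h$, joined by fast fibres that start at fold points with

$$c''(v)\neq0,\qquad (v+1)\dot n+(v-1)(\dot p+\dot q)\ne0 .$$

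A *spike* is a jump to $S_h$ followed by a jump back. Multiplying the reduced vector field by $G$ gives an analytic *desingularized* field on the critical manifold, transverse to the folds at these points. Transition maps along regular trajectories are therefore analytic.

A *tonic cycle* is a periodic orbit, regular if $\varepsilon=0$, on which $v$ crosses $v_0$ upwards once per period. It is *stable* if all eigenvalues of its linearized return map lie inside the unit circle.

We use the following classical result [10, 11]; see also [2], and [19] for two slow variables. Appendix A includes a short proof of the assertion about derivatives.

**Lemma 1.** *Consider a compact regular singular trajectory with both ends on $S_l$. At its ends take transverse sections that depend smoothly on $\varepsilon$ and consist of fast fibres at $\varepsilon=0$. For small $\varepsilon$, the transition map of (1) is defined on a fixed neighbourhood and differs from the singular one by $O(\varepsilon^{2/3})$. It depends continuously, in the $C^1$ topology, on the parameters and on $\varepsilon\ge0$.*

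Our starting point is the homoclinic configuration of [4, §4.3], with a condition on the saddle. A smooth curve of parameters of the three-dimensional model, indexed by $\theta$ near $\theta_0$, is a *neutral homoclinic family* if its reduced dynamics satisfies the following conditions.

- **(H1)** There are a hyperbolic stable fixed point $x_l$ and a saddle $x_m$ on $S_l$. One branch of the unstable manifold of $x_m$ converges to $x_l$ within $S_l$.
- **(H2)** For every $\theta$ the eigenvalues of $x_m$ sum to zero, and $\tau\neq1$.
- **(H3)** At $\theta_0$ the other branch is regular and returns to $x_m$ after one spike. At its two landing points the reduced flow is transverse to $P_h$ and $P_l$.
- **(H4)** The *splitting*, that is, the signed distance from the returning branch to the local stable manifold, takes both signs in every neighbourhood of $\theta_0$.

**Theorem 1.** *Take the values of [4],*

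$$g_l=2,\quad v_l=-0.8,\quad g_m=4.4,\quad a_m=-0.19,\quad b_m=0.18,\quad g_p=2,$$

*and let $i=-0.4$. For every $\tau>1$, including the published value $1.5$, there are an activation function $S_n$ and a curve of values $(a_p,b_p)$ that give a neutral homoclinic family.*

**Theorem 2.** *Let a neutral homoclinic family be given, with eigenvalues $\pm\lambda_0$ at $\theta_0$, where $\lambda_0>0$. In the space of parameters of (1) other than $\varepsilon$, let $U$ be any neighbourhood of the point $\theta=\theta_0$, $g=0$, $\sigma=1/\lambda_0$. There is $\varepsilon_0>0$ such that the following statements hold. At all the parameter values concerned, $g>0$ and the resting state $x_l$ is stable.*

*(a) For every $\varepsilon\in[0,\varepsilon_0)$ there is a point of $U$ at which (1) has infinitely many stable tonic cycles. The slow eigenvalues of $x_m$ there are $\lambda$ and $-\lambda\pm\mathrm i\omega$, with $\lambda,\omega>0$. The cycles are indexed by all large integers $j$ and have periods $T_*+2\pi j/\omega+o(1)$, for a constant $T_*$.*

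*(b) At the point constructed in (a) for $\varepsilon=0$, there is a constant $C$ such that, for $0<\varepsilon<\varepsilon_0$, the number of stable tonic cycles is at least*

$$\frac{\omega}{3\pi\lambda}\ln\frac1\varepsilon-C .$$

*(c) For every $K$ there are a nonempty open set $U_K\subset U$ and $\varepsilon_K>0$ with the following property. On $U_K$, for $0\le\varepsilon<\varepsilon_K$, there are at least $K$ stable tonic cycles, and both branches of the unstable manifold of $x_m$ converge to $x_l$.*

## 3 Reduced dynamics

This section proves Theorem 1, so $g=q=0$. We first find the homoclinic trajectory in the limit of a steep and strong outward current. We then return to activation functions of the prescribed form.

### 3.1 The critical manifold

For the stated parameters, the critical manifold is

$$
p=\varphi(v)+n\,w(v),\qquad w=\frac{1+v}{1-v},\qquad \varphi=2w-S_m ,\tag{2}
$$

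and on it $G=(1-v)(\varphi'+nw')$. Appendix B verifies the following facts.

- In $[-1,-0.46]$, the function $\varphi$ is positive exactly on an interval $(v_*,-0.46]$, with $-1<v_*<-0.64$. On this interval $\varphi<1$, and $L=\ln\frac{\varphi}{2-\varphi}$ satisfies $L''<0$.
- The function $\varphi$ has a nondegenerate local maximum at some $v_f\in(-0.64,-0.46)$. We have $\varphi'>0$ on $[-1,v_f)$ and $p_1:=\varphi(v_f)>1/2$.

The slice $p=p_1$ of (2) is the graph of

$$n=\nu(v)=\frac{p_1-\varphi(v)}{w(v)}=\frac{p_1+S_m(v)}{w(v)}-2 .$$

On $(-1,v_f]$ this function decreases from $+\infty$ to a nondegenerate minimum with value $0$. It tends to $-2$ as $v\to1$, and it takes each value at most three times, counting multiplicity. Hence it has exactly one further zero $v_+$, which is simple. It also has exactly one critical point $v_h$ in $(v_f,v_+)$, which is a nondegenerate maximum. The signs of $c''$ at the two folds give $v_f<v_0<v_h$.

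Put $n_h=\nu(v_h)$, and let $v_-<v_f$ solve $\nu(v_-)=n_h$. Appendix B also gives

$$
n_h>2,\qquad p_1<2w(v_h),\qquad v_->v_* .\tag{3}
$$

### 3.2 A neutral saddle

Consider a *limit model* in which $S_n=0$ on $S_l$. On $S_h$, trajectories move at constant $p$, with $n$ increasing, until they reach $F_h$.

For $\theta\in[v_-,v_f)$ choose

$$
S_p(v)=\frac{2}{1+e^{-L(\theta)-k(v-\theta)}},\qquad k=(1+\tau)L'(\theta)>0 .\tag{4}
$$

This function has the prescribed form, with $g_p=2$. It satisfies $S_p(\theta)=\varphi(\theta)$ and $S_p'(\theta)=(1+\tau)\varphi'(\theta)$.

Fixed points on $S_l$ have $n=0$ and $S_p(v)=\varphi(v)$. Their eigenvalues are $-1$ and $(S_p'/\varphi'-1)/\tau$. The point $v=\theta$ is therefore a saddle $x_m$ with eigenvalues $\pm1$.

On $(v_*,v_f]$, the difference $S_p-\varphi$ has the sign of $L(\theta)+k(v-\theta)-L(v)$. This function is strictly convex and tends to $+\infty$ at $v_*$. It vanishes at $\theta$ with positive derivative. So it has exactly one other zero, which lies below $\theta$ and has negative derivative. This zero is a hyperbolic stable fixed point $x_l$.

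The unstable manifold of $x_m$ lies in $n=0$. One branch converges to $x_l$. The other reaches the fold at $v_f$ with $\dot p>0$, jumps to $v_+$, moves to $v_h$ and lands at

$$(v,n,p)=(v_-,n_h,p_1).$$

This landing point does not depend on $\theta$.

By (2), a line of folds has tangent $dp=w(v)\,dn$ in the $(n,p)$-plane. Motion at constant $p$ is thus transverse to $P_h$ and $F_h$. At the landing point on $P_l$, (3) gives

$$\dot p-w(v_h)\dot n\ \ge\ -p_1/\tau+w(v_h)n_h>0 .$$

Both jumps are therefore regular, and both landings are transverse.

### 3.3 A homoclinic trajectory

We use a shooting argument in the wedge

$$\mathcal W=\{n>0,\ \varphi(\theta)\le p\le\varphi(\theta)+n\,w(\theta)\}\subset S_l .$$

Its upper side is $v=\theta$ and its vertex is $x_m$. It contains the landing point. Differentiating (2) gives

$$(\varphi'+nw')\,\dot v=\frac{S_p-\varphi}{\tau}+\Big(1-\frac1\tau\Big)n\,w .$$

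Since $\tau>1$, we have $\dot v>0$ on the upper side. On the lower side $v<\theta$, so $\dot p<0$. Trajectories cross both sides transversally and outwards only.

The sets of $\theta$ for which the trajectory of the landing point leaves through the upper and the lower side are thus disjoint and relatively open. For all remaining $\theta$ the trajectory stays in $\mathcal W$. It then converges to $x_m$, because $n=n_he^{-t}$.

For $\theta=v_-$ it leaves through the upper side at once.

Now take $\theta=v_f-\delta$ with $\delta>0$ small. Then $p_1-\varphi(\theta)=O(\delta^2)$, while $k$ is of exact order $\delta$. In $\mathcal W$ we have $\dot p\le0$. As long as $t\le1$ and the trajectory is in $\mathcal W$, it follows that

$$\varphi(v)+e^{-1}n_h\,w(v)\le p_1 .$$

Hence $v\le\bar v$ for some $\bar v<v_f$ independent of $\delta$. Consequently

$$\tau\dot p\le S_p(\bar v)-\varphi(\theta)\le-c_1\delta$$

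with a constant $c_1>0$. For small $\delta$ the trajectory leaves through the lower side before $t=1$.

The homoclinic values of $\theta$ thus form a nonempty compact subset of $(v_-,v_f)$. Near each of its points, this set is the zero set of the splitting, which is analytic in $\theta$. Its accumulation points form an open and closed proper subset of the interval, so there are none and the set is finite. At one of its points the side of exit changes. The splitting changes sign there, since its sign selects the branch of the unstable manifold that is followed.

### 3.4 Persistence

Finally take $a_n=v_0$ and $b_n=1/g_n$, and let $g_n\to\infty$. On compact subsets of $v<v_0$ we have $S_n\to0$, and on compact subsets of $v>v_0$ we have $S_n/g_n\to1$. Both limits hold with all derivatives.

Near the trajectory just constructed, the desingularized fields therefore converge smoothly to those of the limit model, after division by $g_n$ on $S_h$. Condition (H1), regularity of the jumps and transversality of the landings persist.

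In the limit model with $k$ free in (4), the trace at the saddle is $-1+(k/L'(\theta)-1)/\tau$. Its derivative in $k$ is nonzero. For large $g_n$, the implicit function theorem gives an analytic function $k(\theta)$, close to that in (4), for which the saddle is neutral.

Along this curve the splitting is analytic and uniformly close to that of the limit model. It takes both signs, so it has a zero $\theta_0$ at which it changes sign. Conditions (H1)–(H4) hold there, which proves Theorem 1. ∎

## 4 Rest-spike multistability

We now prove Theorem 2. The time constant $\sigma$ will be tuned to the stable eigenvalue of the neutral saddle. A weak coupling then turns the resulting double eigenvalue into a complex pair.

### 4.1 The return map

Write $\alpha=1/\tau$ and $\gamma=1/\sigma$. For a small number $d$, put $q=dQ$ and $g=d\bar g$. The voltage equation involves $p+dQ$, and

$$
\dot p=\alpha\big(-p+(1-d\bar g)S_p(v)\big),\qquad \dot Q=\gamma\big(-Q+\bar gS_p(v)\big).\tag{5}
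$$

This system is equivalent to (1) for $d\ne0$, and it is smooth at $d=0$. At $d=\bar g=0$ it is the product of the three-dimensional model with $\dot Q=-\gamma Q$.

Let $\beta$ collect all its parameters, including $\varepsilon$. Let $\beta_0$ be the point $\theta=\theta_0$, $\gamma=\lambda_0$, $d=\bar g=\varepsilon=0$. At $\beta_0$ the reduced eigenvalues of $x_m$ are $\lambda_0,-\lambda_0,-\lambda_0$. The stable eigenspace has a basis $(e_s,e_Q)$, where $e_s$ lies in $Q=0$ and $e_Q$ is the unit vector along the $Q$-axis.

For $\beta$ near $\beta_0$, Appendix A provides coordinates $(x,y,z)\in\mathbb R\times\mathbb R^2\times\mathbb R$ centred at $x_m$, in which

$$
\dot x=\lambda x,\qquad \dot y=Ay+xf(x,y),\qquad \varepsilon\dot z=-\Lambda(x,y,z)\,z .\tag{6}
$$

Here $f(x,0)=0$ and $f_y(x,0)=0$. Time has been rescaled by a positive function of $(x,y)$ equal to $1$ at the origin. Everything has any prescribed finite smoothness, also in $\beta$. At $\beta_0$, the $y$-axes are tangent to $e_s$ and $e_Q$.

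After scaling, the chart contains $|x|,|y|,|z|\le2$. In it $|y|$ decreases along trajectories, and both $\Lambda$ and $\Lambda+z\Lambda_z$ exceed a constant $\Lambda_0>0$. For $\varepsilon=0$ the last equation means that $z$ is immediately set to zero. We orient $x$ so that the spiking branch of the unstable manifold is $x>0$.

Use $\zeta=(y,z)$ as a coordinate on the section $x=1$. Trajectories starting near $\zeta=0$ make one spike and come back to the section $|y|=1$. Let $\xi(\zeta)$ and $\eta(\zeta)$ be their $x$ and $y$ coordinates on arrival, and set

$$\mu=\xi(0),\qquad \psi=D\xi(0),\qquad \eta_0=\eta(0).$$

The number $\mu$ is the splitting. By Lemma 1 this transition map is $C^1$-continuous in $\beta$. Composing it with the passage through the chart gives the return map on $\{\xi>0\}$. Its fixed points are tonic cycles. Below we identify a vector $y$ with $(y,0)$.

### 4.2 Infinitely many stable cycles

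Call a parameter value *resonant* if $A$ has eigenvalues $-\lambda\pm\mathrm i\omega$ with $\omega>0$. Then $N=A+\lambda I$ satisfies $N^2=-\omega^2I$. Hence

$$F(t):=\psi e^{Nt}\eta_0=\psi\eta_0\cos\omega t+\frac{\psi N\eta_0}{\omega}\sin\omega t$$

is a sinusoid. Denote its amplitude by $R$, and put $T_j=2\pi j/\omega$. The next lemma treats Belyakov's resonance [1] in a form that is uniform up to $\varepsilon=0$.

**Lemma 2.** *Let $\beta_*$ be resonant and close to $\beta_0$, with $\mu(\beta_*)=0$ and*

$$
1<R<\sqrt{1+4\lambda^2/\omega^2}.\tag{7}
$$

*Here and below $\lambda,\omega,R$ are evaluated at $\beta_*$. There are $j_0$ and $\delta>0$ such that the system at $\beta$ has a stable tonic cycle for each $j\ge j_0$ satisfying*

$$
T_j|\beta-\beta_*|+e^{\lambda T_j}|\mu(\beta)|<\delta .\tag{8}
$$

*Different values of $j$ give different cycles. At $\beta=\beta_*$ their periods are $T_j+T_*+o(1)$, for a constant $T_*$.*

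*Proof.* Rescale $\zeta=e^{-\lambda T_j}\hat\zeta$. Consider any sequence of pairs $(j,\beta)$ for which $j\to\infty$ and the left side of (8) tends to zero. We claim that the rescaled return maps converge in $C^1$, on compact subsets of $\{\psi\hat\zeta>0\}$, to

$$
\hat\zeta\longmapsto(e^{At}\eta_0,0),\qquad t=-\lambda^{-1}\ln(\psi\hat\zeta).\tag{9}
$$

The quantities in (9) are evaluated at $\beta_*$. We write $\tilde\lambda,\tilde A$ for the values at $\beta$.

First, $e^{\lambda T_j}\xi\to\psi\hat\zeta$ and $\eta\to\eta_0$ in $C^1$, as functions of $\hat\zeta$. The passage time through the chart is therefore

$$T=-\tilde\lambda^{-1}\ln\xi=T_j+t+o(1),$$

again in $C^1$.

The matrices $e^{Ns}$ are bounded for $s\in\mathbb R$, and $T_j|\tilde A-A|\to0$. Gronwall's inequality gives $e^{\pm\tilde As}=e^{\pm As}(I+o(1))$ for $0\le s\le T$. Set $u(s)=e^{-\tilde As}y(s)$. Then

$$u'=e^{-\tilde As}\,x\,f(x,e^{\tilde As}u),\qquad x=e^{\tilde\lambda(s-T)} .$$

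Since $f$ is quadratically small in $y$, for bounded $u$ the right side is

$$O\big(e^{\lambda s}\,e^{\lambda(s-T)}\,e^{-2\lambda s}\big)=O(e^{-\lambda T}).$$

The same bound holds for its derivatives in $u$ and $T$. It follows that $u$ stays bounded and that $u(T)=\eta+O(Te^{-\lambda T})$. The first derivatives of the remainder in $(T,\eta)$ obey the same estimate. Since $e^{NT_j}=I$, we obtain $e^{\lambda T_j}y(T)\to e^{At}\eta_0$ in $C^1$.

For $\varepsilon>0$, the last equation of (6) and its variational equation bound $z(T)$ and its first derivatives by $C\varepsilon^{-1}(1+T)e^{-\Lambda_0T/\varepsilon}$. This is $O(e^{-2\lambda T})$, uniformly for $T\geq1$ and small $\varepsilon$. The claim follows.

The map (9) has rank one. In the variable $t$ it reads

$$t\longmapsto t-\lambda^{-1}\ln F(t).$$

Since $R>1$, there is $t_*$ with $F(t_*)=1$ and $F'(t_*)=\omega\sqrt{R^2-1}$. This gives a fixed point of (9), whose only possibly nonzero eigenvalue is

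$$1-\frac\omega\lambda\sqrt{R^2-1}.$$

By (7) this number lies in $(-1,1)$. Every map sufficiently $C^1$-close to (9) therefore has a stable fixed point nearby. As the sequence was arbitrary, $j_0$ and $\delta$ exist. We can choose them so that the passage time is within $\pi/(2\omega)$ of $T_j+t_*$, which makes the cycles distinct.

At $\beta_*$ the passage time is $T_j+t_*+o(1)$, and the time spent outside the chart converges. The factor used to rescale time is $1+O(e^{\lambda(s-T)}+e^{-\lambda s})$ along the passage. By dominated convergence on each half of the passage, it changes the period by a convergent amount. ∎

### 4.3 Tuning the second time constant

It remains to produce resonance and (7) with $g$ small and positive. At the saddle put

$$a=\frac{(1+v)S_n'(v)}{G}>0,\qquad b=\frac{(1-v)S_p'(v)}{G}>0 .$$

These numbers depend on $\theta$, but not on $\alpha$, $\gamma$ or $g$. Linearizing the reduced dynamics of (1) gives the characteristic equation

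$$1+\frac a{s+1}=\frac{(1-g)b\alpha}{s+\alpha}+\frac{gb\gamma}{s+\gamma}.$$

Clearing denominators, the characteristic polynomial is

$$
\chi(s)=(s+\gamma)\chi_0(s)-gb(\gamma-\alpha)s(s+1),
$$

where $\chi_0(s)=(s+1+a)(s+\alpha)-b\alpha(s+1)$ is that of the three-dimensional model.

At $\theta_0$ we have $\chi_0=s^2-\lambda_0^2$. Evaluating at $s=0$ and $s=-1$ gives $b>1+a$ and $\lambda_0^2-1=a(1-\alpha)$. Since $\alpha\ne1$, the number $1$ lies strictly between $\alpha$ and $\lambda_0$. Thus

$$
(\lambda_0-1)(\lambda_0-\alpha)>0 .\tag{10}
$$

**The homoclinic data at $\beta_0$.** Here $A=-\lambda_0I$, so trajectories in $x=0$ are rays. The homoclinic trajectory lies in $Q=0$, so $\eta_0$ is a nonzero multiple of $e_s$.

Along the $x$-axis, the linearized flow of (6) preserves every direction in $y$. An invariant surface containing this axis therefore has a constant tangent direction in $y$ along it. We apply this observation to two surfaces.

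- The product of the unstable manifold with the $Q$-axis has direction $e_Q$. After the spike it lies in the stable manifold, so $\psi e_Q=0$.
- The plane $Q=0$ has direction $e_s$. By (H3), the transition map within this plane is a local diffeomorphism, so $\psi e_s\neq0$.

In particular $B:=\psi\eta_0$, evaluated at $\beta_0$, is nonzero.

**Resonance.** We set

$$\gamma=\lambda+d,\qquad \omega=|B|\,d,$$

and solve

$$
\chi(s)=(s-\lambda)\big((s+\lambda)^2+\omega^2\big)\tag{11}
$$

for $(\alpha,g,\lambda)$. These are three equations for the coefficients of a monic cubic. At $d=0$ they are solved by the given neutral family, with $g=0$.

At $\theta=\theta_0$, $d=0$, a vector $(\Delta\alpha,\Delta g,\Delta\lambda)$ in the kernel of their linearization satisfies

$$(s+\lambda_0)\Big[\big((1-b)s+1+a-b\big)\Delta\alpha+2\lambda_0\Delta\lambda\Big]=b(\lambda_0-\alpha)s(s+1)\Delta g .$$

Setting $s=-\lambda_0$ and using (10) gives $\Delta g=0$. Since $b\ne1$, it follows that $\Delta\alpha=\Delta\lambda=0$. The implicit function theorem gives a solution that is smooth in $(\theta,d)$.

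Evaluating (11) at $s=-\gamma$ yields

$$
g=\frac{(\gamma+\lambda)(1+B^2)}{b\gamma(\gamma-1)(\gamma-\alpha)}\,d^2 .\tag{12}
$$

By (10), **$g$ is positive** for small $d>0$, so it is an admissible fraction of channels. Moreover $\bar g=g/d$ is smooth and vanishes at $d=0$. We have obtained a smooth family $\beta(\theta,d)$, with $\varepsilon=0$, which passes through $\beta_0$ and is resonant for $d>0$.

**The amplitude.** The matrix $N=A+\lambda I$ vanishes at $d=0$, so $N=d\,N_1(\theta,d)$ with $N_1$ smooth. We need the diagonal of $N_1(\theta_0,0)$.

Let $J$ be the reduced Jacobian at $x_m$ in the variables $(n,p,Q)$. Let the columns of $V$ be the tangent vectors of the $y$-axes, so that $JV=VA$. Differentiate this identity in $d$ at $0$ and take the $Q$-component. The terms containing $\partial_dV$ cancel, because $A=-\lambda_0I$ and the $Q$-row of $J$ is $(0,0,-\lambda_0)$. Hence $\partial_dA_{22}=\partial_dJ_{QQ}$.

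From (5) and (12),

$$J_{QQ}+\lambda=-\gamma+\gamma gb+\lambda=-d+O(d^2).$$

So $(N_1)_{22}=-1$. Since $N$ has zero trace, $(N_1)_{11}=1$. At $\beta_0$ only the first components of $\psi$ and $\eta_0$ are nonzero. As $(\theta,d)\to(\theta_0,0^+)$ we therefore have $\psi\eta_0\to B$ and $\psi N\eta_0/\omega\to B/|B|$. Consequently

$$
R\to\sqrt{1+B^2}>1,\qquad \lambda/\omega\to\infty .
$$

Both inequalities in (7) hold for all $\theta$ near $\theta_0$ and all small $d>0$.

### 4.4 Proof of Theorem 2

By (H4), choose an arbitrarily short interval $\Theta$, arbitrarily close to $\theta_0$, at whose ends $\mu$ has opposite signs for $d=0$. Fix $d>0$ so small that these signs persist. We can also arrange that, throughout $\Theta$, the parameters lie in $U$ and (7) holds.

By (H1), for $\beta$ near $\beta_0$ the point $x_l$ is stable and attracts a fixed neighbourhood of $(x,y,z)=(-1,0,0)$. For $\varepsilon>0$ this follows because the flow on the slow manifold is a regular perturbation of the reduced flow [6].

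(a) The characteristic polynomial of the flow on the slow manifold is smooth in $\varepsilon$. The Jacobian used to solve (11) is invertible. Keeping $d$ fixed, we can therefore solve (11) for all small $\varepsilon\ge0$, uniformly on $\Theta$. By continuity, $g>0$, (7) and the signs of $\mu$ at the ends of $\Theta$ all persist. For each such $\varepsilon$ there is then a $\theta\in\Theta$ with $\mu=0$. Lemma 2 applies with $\beta=\beta_*$, and (8) holds for every $j$.

(b) Let $\beta_*$ be the point obtained for $\varepsilon=0$, and change only $\varepsilon$. Then $|\beta-\beta_*|=\varepsilon$, and $\mu=O(\varepsilon^{2/3})$ by Lemma 1. Condition (8) holds whenever

$$\lambda T_j\le\tfrac23\ln(1/\varepsilon)-C'$$

for a suitable constant $C'$. Counting the integers $j\geq j_0$ with this property gives the bound.

(c) For $\varepsilon=0$, choose the zero of $\mu$ on the boundary of $\{\theta\in\Theta:\mu<0\}$. Move to a nearby $\theta$ with $\mu<0$, so close that (8) holds for $j_0\le j<j_0+K$. Lemma 2 gives $K$ stable cycles.

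The spiking branch of the unstable manifold now enters the chart with $x=\mu<0$. If $|\mu|$ is small, it leaves close to $(-1,0,0)$ and so converges to $x_l$. All these conditions are open in $\beta$, including $\varepsilon\ge0$. This gives $U_K$ and $\varepsilon_K$. ∎

## 5 Connections with the three-dimensional model

The accumulation of stable cycles cannot occur in the planar reduced dynamics studied in [4]. This is a consequence of Ilyashenko's theorem for hyperbolic polycycles [8, §24], which we use in the following form.

Consider a finite composition of increasing analytic diffeomorphism germs of $(\mathbb R,0)$ and passage maps near hyperbolic saddles of analytic planar vector fields. Such a composition is either the identity or has no fixed point in some interval $(0,\delta)$.

**Proposition 3.** *Consider the three-dimensional model at $\varepsilon=0$, with a hyperbolic saddle $x_m\in S_l$. Let $I\subset P_l$ be a compact segment with an endpoint $x_{-1}$ on the stable manifold of $x_m$. Suppose that every other point of $I$ returns to $P_l$ along a regular trajectory with one spike. Suppose the same for the branch of the unstable manifold followed by the points near $x_{-1}$. Then only finitely many stable tonic cycles land in $I$.*

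*Proof.* The return map $\Pi$ is analytic on $I\setminus\{x_{-1}\}$. If it is the identity, none of its fixed points is stable in our sense. Otherwise its fixed points can accumulate only at $x_{-1}$, which we take as the origin. Suppose that they do.

Near the origin $\Pi=h_2\circ D\circ h_1$, where $D$ is the passage map near $x_m$ and $h_1,h_2$ are analytic germs. Because fixed points accumulate, both germs vanish at $0$ and are positive to its right. Each is therefore a positive integer power of an increasing analytic diffeomorphism germ. A power map is the passage map of a linear saddle. Ilyashenko's theorem then makes $\Pi$ the identity, a contradiction. ∎

Taking $I$ short shows that stable tonic singular cycles do not accumulate on the homoclinic trajectory of a neutral homoclinic family. By Theorem 2, they do accumulate on a nearby homoclinic trajectory once an arbitrarily small fraction of the inward channels has a suitable second time constant.

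## 6 Conclusions

The currents that generate rest-spike bistability in [4] can also generate infinitely many stable firing rates. It suffices to refine the kinetics of one current by an arbitrarily small amount, near a neutral homoclinic family. The effect is invisible in the fast and steady-state current-voltage curves, and it survives the singular limit.

The result is an existence theorem. Our construction of infinitely many cycles uses two exact conditions, a homoclinic connection and a resonance, although each finite number persists on an open set. The cycles have long periods, and we give no estimate of their basins or of the size of these open sets. We also leave open whether the three-dimensional model admits a bound on its stable tonic singular cycles that is uniform in the parameters.

## Appendix A. Local coordinates and passage through a fold

**The coordinates (6).** Near a compact part of $S_l$, Fenichel's normal form [6, 9] gives coordinates in which the slow equations do not involve the fast coordinate $z$, and $\varepsilon\dot z=-\Lambda z$ with $\Lambda>0$. They have any prescribed finite smoothness, also in $\varepsilon\geq0$ and the other parameters.

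Straighten the stable and unstable manifolds of $x_m$ in the slow equations. Then $\dot x=x(\lambda+O(|x|+|y|))$, and rescaling time gives $\dot x=\lambda x$.

The matrix $A$ is close to $-\lambda_0I$, so it has no resonances. The flow on $x=0$ is therefore linearizable, smoothly in the parameters, by the map $y(0)\mapsto\lim_{t\to\infty}e^{-At}y(t)$ [18]. Applying this change of $y$ for every $x$ gives

$$\dot y=Ay+x\big(C(x)y+O(|y|^2)\big).$$

The substitution $y=W(x)\tilde y$ removes $C$ if

$$\lambda xW'=AW-WA+xC(x)W,\qquad W(0)=I .$$

The graph of such a $W$ is the strong unstable manifold of $(0,I)$ for the system $\dot x=\lambda x$, $\dot W=AW-WA+xC(x)W$. It exists and is smooth in the parameters, because the eigenvalues of $W\mapsto AW-WA$ are close to $0$. This proves (6). The inequalities stated after (6) hold once the chart is small enough.

**Derivatives in Lemma 1.** Write (1) as $\varepsilon\dot v=\Phi(v,u)$, $\dot u=H(v,u)$, and include the parameters in $u$ with zero velocity. We take the $C^0$ estimate from [10, 11]. Along attracting branches, $C^1$ convergence follows from Fenichel's normal form. Along compact parts of fast fibres, it follows from $du/dv=\varepsilon H/\Phi$.

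It remains to cross the strip $|v-\hat v|\le\rho$, where $\hat v$ is the voltage of a jump point. Suppose the jump is upward, so that $\Phi_uH>0$ nearby. A trajectory arriving along the slow manifold has $\Phi>0$. This remains true, because $\dot\Phi=\Phi_uH>0$ wherever $\Phi=0$. Thus $v$ increases.

A variation $X$ of $u$ at fixed $v$ satisfies

$$\dot X=H_uX-H\,\frac{\Phi_uX}{\Phi}.$$

Decompose $X=\kappa H+r$ with $\Phi_ur=0$. Then

$$\dot\kappa=-\frac{\Phi_uH}{\Phi}\,\kappa+O\big((1+\dot v)|X|\big),\qquad \dot r=O\big((1+\dot v)|X|\big).$$

The singular term has a damping sign, and $\int(1+\dot v)\,dt=O(\rho)$ across the strip for small $\varepsilon$. On entry $\kappa=o(1)$ as $\varepsilon\to0$, because the arriving trajectories are $C^1$-close to the critical manifold. By Gronwall's inequality, $X$ changes by $O(\rho)+o(1)$.

For the singular flow the change is also $O(\rho)$, since the desingularized field is smooth and transverse both to the fold and to $v=\hat v-\rho$. For the same reason, the other singular transitions have derivatives bounded independently of $\rho$. Letting first $\varepsilon\to0$ and then $\rho\to0$ proves the convergence. Downward jumps are symmetric.

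## Appendix B. Parameters

We verify the inequalities of Section 3.1. Write $S_m=4.4\,s$, where

$$s=\big(1+e^{-\frac{100}9(v+0.19)}\big)^{-1},\qquad s'=\tfrac{100}9\,s(1-s).$$

At $v=-0.64$, $-0.46$ and $-0.1$, the number $\frac{100}{9}(v+0.19)$ equals $-5$, $-3$ and $1$. Also $2w'=4/(1-v)^2$ and $2w''=8/(1-v)^3$. The following values are correct to within $0.001$.

| $v$ | $2w$ | $2w'$ | $2w''$ | $S_m$ | $S_m'$ |
|---|---|---|---|---|---|
| $-0.64$ | 0.439 | 1.487 | 1.814 | 0.029 | 0.325 |
| $-0.46$ | 0.740 | 1.877 | 2.571 | 0.209 | 2.209 |

In addition, $S_m''(-0.64)>3.5$ and $S_m(-0.1)>3.2$.

**The interval $[-0.64,-0.46]$.** Here $s<0.05$, so $S_m''$ is increasing. Hence $\varphi''<2.6-3.5<0$. By the table, $\varphi$ is positive at both ends, $\varphi(-0.46)>1/2$, and $\varphi'$ changes sign from positive to negative. This gives $v_f$, the bound $p_1>1/2$, and $0<\varphi<1$.

The sign of $L''$ is that of

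$$
\varphi\varphi''-\frac{2(1-\varphi)}{2-\varphi}\,\varphi'^2 ,\tag{13}
$$

which is therefore negative on this interval.

**The interval $[-1,-0.64]$.** The ratio $S_m'/(2w')$ has logarithmic derivative $\frac{100}9(1-2s)-\frac2{1-v}>0$. By the table it is less than $0.22$, so $\varphi'>0.78\,(2w')>0$. Since $\varphi(-1)<0<\varphi(-0.64)$, there is exactly one zero $v_*$.

Where $\varphi>0$, we have $\varphi<0.44$ and

$$\varphi\varphi''\le(2w)(2w'')=(1+v)(2w')^2\le0.36\,(2w')^2<0.6\,\varphi'^2 .$$

The fraction in (13) exceeds $0.7$, so again $L''<0$.

**The inequalities (3).** Since $w$ is increasing, $p_1<2w(v_f)<2w(v_h)$. Since $n_h$ is the maximum of $\nu$ on $[v_f,1)$,

$$n_h\ge\nu(-0.1)>\tfrac{11}9(0.5+3.2)-2>2 .$$

Finally, $p_1<2w(v_h)$ gives $n_h<S_m(v_h)/w(v_h)<4.4/w(-0.64)<21$. Hence

$$2w(v_-)=\frac{2\,(p_1+S_m(v_-))}{2+n_h}>\frac1{23}>S_m(-0.64).$$

Either $v_->-0.64$, or this inequality gives $\varphi(v_-)>0$. In both cases $v_->v_*$.
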